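# An elementary convergence proof for the conservation Kalman filter with noiseless fluorescent reporter measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the conservation Kalman filter of Asswad, Cinquemani and Gouzé, which reconstructs the state of a bioreactor from samples of a fluorescent reporter. For Monod growth, periodic noiseless samples and positive tuning constants, we give a short, self-contained proof that its error tends to zero from every initial condition. Adding a constant variance to the unmeasured states leaves all Kalman gains unchanged and makes the process noise positive definite. Stability then follows from one matrix inequality. We also prove invariance of the zero error for the limit model of the original analysis. For the complete estimator, we show that invariance holds exactly when the reaction rate is pre-estimated without error.

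## I. Introduction

Online estimation of microbial growth is a classical problem in bioprocess control [1]. When the only data are samples of a reporter protein, an estimator has to handle both nonlinear dynamics and discrete measurements.

For this setting, Asswad, Cinquemani and Gouzé [2] introduced the Conservation Kalman Filter (CKF). It pre-estimates the growth rate from a conservation law and feeds the result to a linear time-varying Kalman filter (KF). Their main result [2, Sec. IV-C] is that the CKF is a global observer: without measurement noise, its error converges to zero, and a zero error stays zero.

Their proof is the only earlier one we know. It passes to a time-invariant limit model, checks detectability and stabilizability by two eigenvalue computations, and applies the convergence theorem for the Riccati equation [3]. Convergence of the pre-estimate is asserted, and the return from the limit model and its asymptotic gain to the running filter is left implicit. General results on time-varying filters are available [4], but they rest on a theory of uniform detectability and stabilizability. The recent optimization approach of [5] concerns time-invariant models, and the follow-up [6] studies different observers.

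In this paper, we treat the running filter directly, for Monod growth and periodic noiseless samples. We need no algebraic Riccati equation, no eigenvalue computation and no external stability theorem. The starting point is the idea of Deyst and Price [7] of building a Lyapunov function from the filter covariance. This idea does not apply as it stands, because the process noise of the CKF has rank one and its covariance degenerates (see [4], [5] on this obstacle). We remove the degeneracy by adding a multiple of $\operatorname{diag}(1,1,0)$ to the covariance. The freedom to make such a shift is known from the theory of equivalent noise models [8], and it is dual to adding a storage function to a value function in predictive control [9]. Our contribution is the explicit shift and the short proof that it gives for the whole pipeline.

One qualification to the statement in [2] is necessary. Invariance of the zero error is derived there for the limit model, and we prove it in that form. For the complete pipeline it is false without a further condition. We give the exact condition and a counterexample.

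Sec. II presents the model. Sec. III recalls the hybrid KF and proves a convergence criterion. Sec. IV describes the CKF and proves the theorem, and Sec. V concludes.

## II. Model and properties

The state $x=(s,e,f)^\top\in\mathbb R_+^3$ collects the concentrations of substrate, biomass and fluorescent protein. As in [2], it obeys
$$
\dot x=N\mu(s)e+d(x_{\rm in}-x),\tag{1}
$$
where $N=(-1/\gamma,\,1-\alpha,\,\alpha)^\top$ and $x_{\rm in}=(s_{\rm in},0,0)^\top$, with constants $d,\gamma,s_{\rm in}>0$ and $0<\alpha<1$.

The growth rate is the Monod law $\mu(s)=\mu_{\max}s/(k_s+s)$ for $s\ge0$, with $\mu_{\max},k_s>0$. Since an estimate of $s$ may be negative, we set $\mu(s)=0$ for $s<0$. Thus $\mu$ is bounded and Lipschitz on $\mathbb R$. The orthant $\mathbb R_+^3$ is positively invariant, as the vector field never points outward on its boundary.

### A. Conservation relations

The reaction invariants [10] used in [2] are $\sigma=\Pi x$, with
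$$
\Pi=\begin{pmatrix}1&0&\frac1{\alpha\gamma}\\[2pt]0&1&-\frac{1-\alpha}{\alpha}\end{pmatrix},\qquad \Pi N=0 .
$$
By (1), $\dot\sigma=d(\Pi x_{\rm in}-\sigma)$, so $\sigma(t)\to(s_{\rm in},0)^\top$. Solutions in $\mathbb R^3_+$ are therefore bounded: $\sigma_1$ bounds $s$ and $f$, and then $\sigma_2$ bounds $e$.

### B. Steady states

We need only the following standard property of the chemostat [11], which we prove for completeness. *Every solution of (1) in $\mathbb R_+^3$ converges, and $\dot x(t)\to0$.*

Expressing $s$ and $e$ through $\sigma$ and $f$ gives $\dot f=g(f)+o(1)$ as $t\to\infty$, where
$$
g(\ell)=\ell\left[(1-\alpha)\,\mu\!\left(s_{\rm in}-\tfrac{\ell}{\alpha\gamma}\right)-d\right]
$$
has at most two zeros. Suppose that $\liminf f<\limsup f$, and choose a level $\ell$ strictly between them with $g(\ell)\neq0$. At all late times with $f(t)=\ell$, the derivative $\dot f(t)$ has the sign of $g(\ell)$. So $f$ cannot keep crossing $\ell$ in both directions, a contradiction.

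Hence $f$ converges, and since $\sigma$ converges, so does $x$. By (1), $\dot x$ has a limit, which must be zero because $x$ is bounded.

## III. State estimation

### A. Estimation problem and Kalman filtering

Scalar measurements $y_k$ arrive at times $t_k=t_0+k\Delta t$, and we write $\mathcal T_k=[t_k,t_{k+1})$. Piecewise continuous functions are taken right-continuous, and $\preceq$ is the semidefinite order.

A hybrid KF [12] is specified by bounded piecewise continuous matrices $A(t)$ and $W(t)\succeq0$, a vector $b$, an output row $C$ and a number $R>0$. On each $\mathcal T_k$ it integrates
$$
\dot{\hat z}=A\hat z+b,\qquad \dot P=AP+PA^\top+W.\tag{2}
$$
Let $\hat z_k,P_k$ be the values just before the update at $t_k$, and $\hat z_k^+,P_k^+$ the values just after it. The initial data $\hat z_0$ and $P_0\succeq0$ are arbitrary. The update is
$$
K_k=\frac{P_kC^\top}{CP_kC^\top+R},\qquad
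\hat z_k^+=\hat z_k+K_k(y_k-C\hat z_k),\qquad
P_k^+=P_k-K_kCP_k.\tag{3}
$$
Expanding the product gives the Joseph form
$$
P_k^+=(I-K_kC)P_k(I-K_kC)^\top+RK_kK_k^\top.\tag{4}
$$
With $p=CP_kC^\top$, (3) and (4) yield
$$
0\preceq P_k^+\preceq P_k,\qquad CP_k^+C^\top=\frac{pR}{p+R}\le R.\tag{5}
$$

Let $\Phi$ be the transition matrix of $A$. Since $A$ is bounded, $\Phi(t,\tau)$ and its inverse are uniformly bounded for $|t-\tau|\le\Delta t$. With $F_k=\Phi(t_{k+1},t_k)$, integration of (2) gives
$$
P_{k+1}=F_kP_k^+F_k^\top+W_k,\qquad
W_k=\int_{\mathcal T_k}\Phi(t_{k+1},\tau)W(\tau)\Phi(t_{k+1},\tau)^\top\,\mathrm d\tau.\tag{6}
$$

### B. A convergence criterion

The following is a form of the classical argument of [7]. *Assume that*

- *(a) the sequence $P_k^+$ is bounded;*
- *(b) $W_k\succeq cI$ for all $k$ and some $c>0$.*

*If $y_k=Cz(t_k)$, where $\dot z=Az+b+u$ with $u$ piecewise continuous and $u(t)\to0$, then $z(t)-\hat z(t)\to0$.*

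Indeed, by (6) there is $M>c$ with $cI\preceq P_k\preceq MI$ for all $k\ge1$. Put $L_k=F_k(I-K_kC)$ and $\rho=\sqrt{1-c/M}<1$. From (4) and (6),
$$
L_kP_kL_k^\top\preceq P_{k+1}-cI\preceq\rho^2P_{k+1}.\tag{7}
$$
Iterating (7), the product $\Psi=L_{k-1}\cdots L_j$ with $1\le j\le k$ satisfies
$$
c\,\Psi\Psi^\top\preceq\Psi P_j\Psi^\top\preceq\rho^{2(k-j)}MI,
\qquad\text{so}\qquad\|\Psi\|\le\sqrt{M/c}\;\rho^{k-j}.\tag{8}
$$
The error $\tilde z_k=z(t_k)-\hat z_k$ obeys $\tilde z_{k+1}=L_k\tilde z_k+u_k$, where $u_k=\int_{\mathcal T_k}\Phi(t_{k+1},\tau)u(\tau)\,\mathrm d\tau\to0$. Therefore
$$
\|\tilde z_k\|\le\sqrt{M/c}\,\Big(\rho^{k-1}\|\tilde z_1\|+\sum_{j=1}^{k-1}\rho^{k-1-j}\|u_j\|\Big)\longrightarrow0 .
$$
The gains are bounded by (3), so on $\mathcal T_k$ the error is at most a fixed multiple of $\|\tilde z_k\|+\sup_{\mathcal T_k}\|u\|$. This proves the criterion.

Since $P_k^+\succeq0$, condition (a) holds as soon as $DP_k^+D^\top$ is bounded for each row $D$ of some fixed basis.

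## IV. The estimator for known $\mu(s)$

### A. The pipeline

The CKF of [2] has three blocks, with tuning constants $\beta,Q,R>0$.

The *detector* integrates $\dot{\hat\sigma}_1=d(s_{\rm in}-\hat\sigma_1)$. Hence $\hat\sigma_1-\sigma_1\to0$.

The *pre-smoother* is the hybrid KF with
$$
A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad b=0,\qquad W=\operatorname{diag}(0,\beta^2),\qquad C=(1,0).\tag{9}
$$
Its first component defines an estimate $\hat y(t)$ of $f(t)$. As in [2], on $\mathcal T_k$ one may use either the running prediction or the filtered value at $t_k$. The pre-estimates of substrate and growth rate are
$$
\hat s_\sigma=\hat\sigma_1-\frac{\hat y}{\alpha\gamma},\qquad\hat\mu=\mu(\hat s_\sigma).
$$

With $A_\sigma(t)=\hat\mu(t)\,N\,(0,1,0)-dI$, $b=d\,x_{\rm in}$ and the rate error $w=(\mu(s)-\hat\mu)e$, system (1) reads
$$
\dot x=A_\sigma(t)x+b+Nw(t).\tag{10}
$$
The *main filter* is the hybrid KF with $A=A_\sigma$, this $b$, $W=QNN^\top$ and $C=(0,0,1)$. Its state $\hat x$ is the output of the CKF.

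The *limit model* analyzed in [2] is the linear system (10), together with its main filter, for $\hat\mu\equiv\mu^*=d/(1-\alpha)$ and $w\equiv0$.

### B. Asymptotic stability of the filter

**Theorem.** *Let $\Delta t,\beta,Q,R>0$ and $y_k=f(t_k)$. Let all initial estimates be arbitrary, and let both initial covariances be arbitrary positive semidefinite matrices.*

1. *For every solution of (1) in $\mathbb R_+^3$, the CKF error $x(t)-\hat x(t)$ tends to zero. In particular, so do the predicted and filtered errors at the measurement times.*
2. *If this error is zero at a time $\tau$, it stays zero on $[\tau,\infty)$ if and only if $w$ vanishes on $[\tau,\infty)$.*
3. *For the limit model, from any initial state in $\mathbb R^3$, the error tends to zero, and once zero it stays zero.*

Steps 1 and 2 treat the main filter for an arbitrary piecewise continuous $\hat\mu$ with $|\hat\mu|\le m$, where $m>0$. In the pipeline, $m=\mu_{\max}$ will do. Step 3 treats the pre-estimate, and Step 4 invariance.

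*Step 1: the covariance is bounded.* Since $\Pi N=0$ and $\Pi A_\sigma=-d\,\Pi$, (2) gives
$$
\frac{\mathrm d}{\mathrm dt}\,\Pi P\Pi^\top=-2d\,\Pi P\Pi^\top .
$$
Together with (5), this shows that $\Pi P_k^+\Pi^\top\preceq\Pi P_0\Pi^\top$ and $CP_k^+C^\top\le R$. The rows of $\Pi$ and $C$ form a basis, so (a) holds.

*Step 2: a shift makes the noise positive definite.* Set
$$
\bar P=P+\delta E,\qquad E=\operatorname{diag}(1,1,0),\qquad\delta=\frac{d\,Q}{2m^2}.
$$
Because $CE=0$, the matrix $\bar P$ obeys the update (3) *with the same gains* as $P$. Between updates it obeys (2) with $W$ replaced by
$$
\bar W=QNN^\top-\delta\,(A_\sigma E+EA_\sigma^\top).
$$
Let $v\in\mathbb R^3$ and $a=N^\top v$. Using $2|\hat\mu\,a\,v_2|\le m^2a^2/d+d\,v_2^2$, we get
$$
\begin{aligned}
v^\top\bar Wv&=Qa^2-2\delta\hat\mu\,a\,v_2+2\delta d\,(v_1^2+v_2^2)\\
&\ge\tfrac12Qa^2+\delta d\,(v_1^2+v_2^2).
\end{aligned}
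$$
The last form does not depend on time. It is positive definite, since $a=\alpha v_3$ when $v_1=v_2=0$.

Thus $\hat x$ is also the output of a hybrid KF with covariance $\bar P$ and a bounded, uniformly positive definite noise intensity $\bar W$. This filter satisfies (a) by Step 1. It satisfies (b) by (6) and the bound on $\Phi^{-1}$. The criterion of Sec. III-B with $u=Nw$ now shows that, for every solution of (10),
$$
w(t)\to0\quad\Longrightarrow\quad x(t)-\hat x(t)\to0.\tag{11}
$$
This already gives convergence for the limit model.

*Step 3: the rate error vanishes.* For the pre-smoother (9),
$$
F_k=\begin{pmatrix}1&\Delta t\\0&1\end{pmatrix},\qquad
W_k=\beta^2\begin{pmatrix}\Delta t^3/3&\Delta t^2/2\\ \Delta t^2/2&\Delta t\end{pmatrix}\succ0,
$$
so (b) holds. The rows $C=(1,0)$ and $D=(1,-\Delta t)$ form a basis, and $DF_k=C$. By (5) and (6),
$$
CP_k^+C^\top\le R,\qquad DP_{k+1}^+D^\top\le DP_{k+1}D^\top\le R+\beta^2\Delta t^3/3,
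$$
so (a) holds as well.

The signal $z=(f,0)^\top$ satisfies $y_k=Cz(t_k)$ and $\dot z=Az+(\dot f,0)^\top$, where $\dot f\to0$ by Sec. II-B. The criterion gives $\hat y-f\to0$ for the running prediction. The same holds for the filtered value held over $\mathcal T_k$, because $f$ converges. Consequently
$$
\hat s_\sigma-s=(\hat\sigma_1-\sigma_1)-\frac{\hat y-f}{\alpha\gamma}\longrightarrow0 .
$$
As $\mu$ is Lipschitz and $e$ is bounded, $w\to0$. Item 1 follows from (11).

*Step 4: invariance.* The error $\tilde x=x-\hat x$ is multiplied by $I-K_kC$ at each update, and obeys $\dot{\tilde x}=A_\sigma\tilde x+Nw$ in between. If $w=0$ on $[\tau,\infty)$, a zero error, whether predicted or filtered, therefore stays zero. Conversely, $\tilde x=0$ on $[\tau,\infty)$ forces $Nw=0$, hence $w=0$, on that interval. This proves item 2 and completes item 3. $\blacksquare$

### C. Scope of the result

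The following remarks relate the theorem to [2] and are not needed for its proof.

*Operating regime.* The analysis in [2] assumes $\mu^*<\mu(s_{\rm in})$, so that a positive equilibrium $x^*=(s^*,e^*,f^*)^\top$ exists, with $\mu(s^*)=\mu^*$. It also uses convergence to $x^*$, which requires $e(t_0)>0$. Our proof needs neither assumption, so it covers washout too.

*The condition in item 2 cannot be dropped.* Let $\mu^*<\mu(s_{\rm in})$ and $x\equiv x^*$. Start the main filter at $x^*$, the pre-smoother at $(f^*,0)^\top$, and the detector at $\hat\sigma_1(t_0)>s_{\rm in}$. Then $\hat y\equiv f^*$, so $\hat s_\sigma>s^*$ and $\hat\mu>\mu^*$. The error is zero at $t_0$, yet on $\mathcal T_0$
$$
\dot{\hat e}=\big((1-\alpha)\hat\mu-d\big)\hat e>0 .
$$
The predicted error at $t_1$ is thus nonzero. So is the filtered error, because $\det(I-K_1C)=R/(CP_1C^\top+R)\neq0$.

*The asymptotic gain.* The facts that [2] takes from Riccati theory also follow from (8). For two runs $P_k,P_k'$ of the limit filter, (3), (6) and $P_k^+C^\top=RK_k$ give the classical identity [8]
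$$
P_{k+1}-P'_{k+1}=L_k(P_k-P'_k)L_k'^{\top}.
$$
By (8), any two runs approach each other geometrically. The choice $P'_k=P_{k+1}$ shows that $P_k$ converges. Its limit $P_\infty$ is independent of $P_0$ and is a fixed point of the recursion. For the run started at $P_\infty$, the matrix $L_k$ is constant, and (8) places its eigenvalues in the open unit disk.

## V. Conclusions

We gave an elementary proof that the CKF converges globally for Monod growth and periodic noiseless samples, and we determined when its zero error is invariant. The conservation relations bound the covariance, and a constant shift on the unmeasured states makes the noise nondegenerate. Inequality (7) then handles both filters of the pipeline.

Implication (11) holds for any bounded, piecewise continuous pre-estimate. To extend the convergence result to another growth law, it is therefore enough to supply such a pre-estimate whose rate error $w$ tends to zero.
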